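# Bayesian Physics-Informed Neural Networks Recover Elliptic Solutions at Locally Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Contraction rates for Bayesian physics-informed neural networks (PINNs) are known in the PINN-loss. For the solution itself, they give only the slow rate of estimating second derivatives in the least regular part of the domain. We show that the posterior does much better. We consider an elliptic Dirichlet problem with noisy source and boundary data, and one spike-and-slab prior on all weights of a deep network. On an interior subdomain, the error in $H^s$, $0\le s\le2$, is at most the minimax rate for the *local* smoothness plus second-order terms, up to a factor $n^\delta$. The rest of the domain enters only through the *square* of the global rate. For $\beta$-Hölder solutions, this gives the optimal exponent in the energy norm when $\beta\ge3$ and in $L^2$ when $\beta\ge4$, in every dimension. If the global rate is slightly faster than $n^{-1/4}$, the rates are optimal up to logarithms over local Besov classes. The local results hold for every tempered posterior. The rates for globally Besov solutions also hold for the ordinary posterior with a discrete slab.

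## 1. Introduction

PINNs solve a partial differential equation (PDE) by fitting a network to its residual (Raissi et al., 2019). When the source and the boundary values are measured with noise, a prior on the weights turns this fit into a posterior over solutions (Yang et al., 2021). One reason to use networks is the hope that they spend their parameters where the solution needs them, as an adaptive mesh does.

Zhao and Lu (2026) studied this posterior for elliptic Dirichlet problems. For a $\beta$-Hölder solution and $n$ interior and boundary measurements, they give the rate $n^{-(\beta-2)/(d+2(\beta-2))}$, up to a logarithm, in the norm of the PINN-loss. Stability passes this rate to the solution. There it is far from optimal, and it is dictated by the worst regularity in the domain. They close by asking whether networks can be locally adaptive for Besov solutions with irregular data, as wavelet solvers are (Cohen et al., 2001).

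Finite element theory addresses both concerns. The Aubin–Nitsche duality argument shows that the solution converges faster than its derivatives. The interior estimates of Nitsche and Schatz (1974) show that a singularity pollutes distant regions only through a weak norm. Both rest on Galerkin orthogonality in a linear space, and the second also needs a local basis. A draw from a deep network posterior has neither structure. We prove that both conclusions hold for it nonetheless.

### 1.1 Summary of contribution

We use one prior that does not depend on the smoothness, the subdomain or the norm.

- The posterior contracts around the solution at the local minimax rate in $H^s$, up to second-order terms. For $d\le4$ we also bound the maximum error (Theorem 3.1).
- It adapts to local Besov smoothness, even when the solution is not in $H^2(\Omega)$ (Theorem 3.2). This answers the question of Zhao and Lu in the interior of the domain.
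- Behind these rates is an approximate Galerkin orthogonality, valid on all balls at once for arbitrary bounded data (Theorem 3.5).

For example, take $d=3$ and $\beta=4$. The earlier rate for the solution is $n^{-2/7}$. In the interior we obtain $n^{-3/7}$ in $H^1$ and $n^{-1/2}$ in $L^2$ and $L^\infty$, up to subpolynomial factors. These exponents are optimal (Theorem 3.6).

### 1.2 Related work

**Convergence analysis of PINNs.** Lu et al. (2022) obtain non-adaptive minimax rates with built-in boundary conditions, using a PINN for $H^2$ and a modified Ritz loss for $H^1$. For noiseless Besov data, Bonito et al. (2024) reach optimal $H^1$ rates by changing the loss. We keep the squared residual.

**Bayesian neural networks and local adaptivity.** Global $L^2$ rates in regression are known over Hölder classes (Polson and Ročková, 2018) and Besov classes (Lee et al., 2025; see Suzuki, 2019, for least squares). Ročková and Rousseau (2021) prove spatial adaptation for wavelet and tree priors, whose coordinates are local by construction. Wang and Ročková (2020) treat the average of the regression function under a sparse network prior. For other linear functionals they suggest shifting the network by a parallel subnetwork, an idea that we use.

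**Bayesian PDE solvers.** Oguadimma (2026) extends the PINN-loss rate to unequal sample sizes, with separate priors on the data and an exact solution operator. Atchadé and Mukherjee (2026) obtain $\sqrt n$ rates for finite-dimensional parameters by debiasing. The closest result on the solution itself is by Gaudlitz and Wang (2026), who prove Bernstein–von Mises theorems, also for nonlinear equations. They use a Gaussian series truncated according to the true smoothness, known boundary conditions, and a source of smoothness above $2d$.

**Techniques.** Shifting the parameter under the posterior is standard in semiparametric theory (Castillo and Rousseau, 2015). Stein's identity was applied to exponential weights by Leung and Barron (2006) and Dalalyan and Tsybakov (2008). We combine it with Herbst's argument from the concentration of measure. Our global contraction step follows Bhattacharya et al. (2019) and Walker (2004).

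## 2. Preliminaries

### 2.1 Notation

Let $d\ge2$. All statements are for large $n$. Constants $C,c>0$ do not depend on $n$, on the ball under consideration, or on the data within the stated bounds. For a ball $B$, $tB$ is the concentric ball with $t$ times its radius. Sobolev spaces $H^s$ and Besov spaces $B^s_{p,q}$ on a domain are defined by restriction from $\mathbb R^d$. Hölder spaces are denoted by $C^\beta$.

**Deep neural network spaces.** Let $\sigma_3(t)=\max\{t,0\}^3$. A network $\theta$ with $N$ neurons sets $z_k=x_k$ for $k\le d$ and
$$z_k=\mathsf a_k\Big(w_{k0}+\sum_{1\le j<k}w_{kj}z_j\Big),\qquad \mathsf a_k\in\{\mathrm{id},\sigma_3\},\quad d<k\le d+N .$$
Its output is $u_\theta=z_{d+N}\in C^2(\mathbb R^d)$. Its size $S$ is $N$ plus the number of nonzero weights. Its depth is the length of the longest path through nonzero weights.

A network is *$\ell$-tame* if its depth is at most $\ell$ and its size and weights are bounded by $n^\ell$. It is *tame* if this holds for an $\ell$ independent of $n$.

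### 2.2 Elliptic PDEs

Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain, and consider
$$\mathcal Lu:=-\operatorname{div}(A\nabla u)+Vu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .$$
Here $A,V\in C^\infty(\bar\Omega)$, $A$ is symmetric and uniformly positive definite, and $V\ge0$. We assume only that $f$ and $g$ are measurable and bounded by a known $K$. The solution $u^*$ is the bounded function satisfying
$$\int_\Omega u^*\mathcal Lz=\int_\Omega fz-\int_{\partial\Omega}g\,\partial_Az\quad\text{for all }z\in C^\infty(\bar\Omega)\text{ with }z|_{\partial\Omega}=0,\tag{1}$$
where $\partial_A$ is the outward conormal derivative.

### 2.3 Physics-Informed Neural Network

Let $\nu$ be the sum of the uniform probability measures on $\Omega$ and $\partial\Omega$. Set $(\mathcal Au,y)=(\mathcal Lu,f)$ on $\Omega$ and $(\mathcal Au,y)=(u,g)$ on $\partial\Omega$. The residual and the PINN-loss are
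$$e_u=\mathcal Au-y,\qquad \mathcal E(u)=\int e_u^2\,d\nu .$$
We use the data model of Zhao and Lu. The points $Z_1,\dots,Z_n$ are uniform on $\Omega$, and $Z_{n+1},\dots,Z_{2n}$ are uniform on $\partial\Omega$. We observe them together with $y_i=y(Z_i)+\xi_i$, where $\xi_i\sim\mathcal N(0,1)$. All $Z_i$ and $\xi_i$ are independent.

### 2.4 Priors

The base prior $\Pi_0$ draws $N-1\sim\mathrm{Poisson}(1)$. It then draws, independently, uniform activations $\mathsf a_k$ and weights
$$w_{kj}\sim(1-k^{-2})\delta_0+k^{-2}\pi .$$
The slab $\pi$ satisfies, for some $c_0$,
$$\pi([t-\eta,t+\eta])\ge\big(\eta/(2+|t|)\big)^{c_0},\qquad t\in\mathbb R,\ 0<\eta\le1.\tag{2}$$
The Cauchy law is an example. We call $\pi$ *discrete* if it is purely atomic with $\sum_t\pi(\{t\})^{1/2}<\infty$. A discrete slab satisfying (2) is the law of $i/j$ when $(i,j)\in\mathbb Z\times\mathbb N$ has mass proportional to $(|i|+j)^{-5}$.

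A network can hide large residuals between the data points. Clipping its output, as Zhao and Lu do, does not bound its derivatives, so we use a penalty instead. Let $\mathcal Q$ consist of the cubes of the grid of side $n^{-2}$ that meet $\bar\Omega$. For $U\subset\bar\Omega$ put
$$\Phi_U(u)=\frac1{|\mathcal Q|}\sum_{Q\in\mathcal Q:\,Q\cap U\ne\emptyset}\ \sup_{Q\cap\bar\Omega}\,n^{|\mathcal Au|-K-2},\qquad \Phi(u)=\Phi_{\bar\Omega}(u)+n^{-3}\|\nabla u\|_\infty .$$
Our prior is $\Pi(d\theta)\propto e^{-\Phi(u_\theta)}\Pi_0(d\theta)$. The penalty is at most 2 whenever $|\mathcal Au|\le K+2$ and $|\nabla u|\le n^3$, so it encodes no smoothness level.

### 2.5 Posterior contraction

For $0<\kappa\le1$, define
$$\mu(d\theta)\propto\exp\Big(-\frac\kappa2\sum_{i=1}^{2n}\big(\mathcal Au_\theta(Z_i)-y_i\big)^2\Big)\Pi(d\theta).$$
The ordinary posterior has $\kappa=1$, and **in that case we assume a discrete slab**. Taking $\kappa<1$ amounts to overestimating the noise variance by any fixed factor. A statement about $u=u_\theta$ holds *with high posterior probability* if $\mathbb E\,\mu(\text{it fails})\le C/n$.

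Fix any $\ell\ge1$. The oracle rate on $U\subset\bar\Omega$ is
$$\epsilon_n(U)^2=\inf_v\Big\{\int_Ue_v^2\,d\nu+\frac{S(v)\log n}{n}\Big\},$$
where $v$ ranges over $\ell$-tame networks with $|\mathcal Av|\le K+1$ and $|\nabla v|\le n^3$ on $U$. We write $\epsilon_n=\epsilon_n(\bar\Omega)$. The oracle rate increases with $U$, decreases with $\ell$, and satisfies $\log n/n\le\epsilon_n(U)^2\le C$. The prior does not involve $\ell$, so we may enlarge $\ell$ in the proofs.

## 3. Main Results

### 3.1 Posterior contraction with local adaptation

Let $D_0\Subset D\subset\Omega$ be open. For $\beta>2$ and $0\le s\le2$, put
$$a_s=\min\Big\{\frac{\beta-s}{d+2(\beta-2)},\ \frac12\Big\}.$$

**Theorem 3.1.** *Let $\kappa<1$ and $\|u^*\|_{C^\beta(D)}\le K'$. For every $\delta>0$ and $0\le s\le2$, with high posterior probability,*
$$\|u-u^*\|_{H^s(D_0)}\le n^\delta\big(n^{-a_s}+n^{-2a_2}+\epsilon_n^2\big).$$
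*If $d\le4$, then also*
$$\|u-u^*\|_{L^\infty(D_0)}\le n^\delta\big(n^{-1/2}+n^{-2a_2}+\epsilon_n^2\big).$$

**Theorem 3.2.** *Let $\|u^*\|_{B^\beta_{p,\infty}(D)}\le K'$, where $0<p\le\infty$ and $\beta>2+d/p$. Assume $\epsilon_n\le(n\log n)^{-1/4}$. Let either $\kappa<1$, or $\kappa=1$ and $D=\Omega$. For $0\le s\le2$, with high posterior probability,*
$$\|u-u^*\|_{H^s(D_0)}\le C(\log n/n)^{a_s},$$
*with an additional factor $\sqrt{\log n}$ if $s=2-d/2$.*

The next proposition bounds the oracle rates.

**Proposition 3.3.** *The following hold for $\ell$ large enough.*

*(a) If $\|u^*\|_{B^\beta_{p,\infty}(D)}\le K'$ with $\beta>2+d/p$, then $\epsilon_n(U)\le C(\log n/n)^{a_2}$ for each fixed $U\Subset D$. If $D=\Omega$, this also holds for $U=\bar\Omega$.*

*(b) If $\|u^*\|_{C^\beta(D)}\le K'$, then $\epsilon_n(B)^2\le C|B|(\log n/n)^{2a_2}+C\log n/n$ for all balls $B\subset D$.*

*(c) Suppose $u^*=u_1+u_2$, where $u_1\in B^{\beta_0}_{p_0,\infty}(\Omega)$ with $\beta_0>2+d/\min\{p_0,2\}$, and $\mathcal Lu_2=0$ with $u_2|_{\partial\Omega}\in C^{\beta_b}$, $\beta_b>(d-1)/2$. Then $\epsilon_n\le n^{-1/4-c}$.*

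**Corollary 3.4.** *With probability tending to one, the posterior mean satisfies the bounds of Theorems 3.1 and 3.2, multiplied by 2.*

*Remark.* If $u^*\in C^\beta(\bar\Omega)$, the second-order terms in Theorem 3.1 do not affect the exponent as soon as $\beta-2\ge\min\{2-s,d/2\}$. This covers $H^1$ for $\beta\ge3$ and $L^2$ for $\beta\ge4$ in all dimensions.

*Remark.* In the plane, part (c) admits boundary data of any Hölder order above $1/2$, for which $u^*$ need not lie in $H^2(\Omega)$. By Theorem 3.2, such roughness does not change the rate on $D_0$.

The residual obeys purely local estimates, with no regularity assumption. Fix $\zeta\in C^\infty(\bar\Omega)$ and $\rho\in C_c^\infty(B(0,1))$. For $B=B(x_0,r)$, write $\rho_B(x)=\rho((x-x_0)/r)$.

**Theorem 3.5.** *Let $\kappa<1$ and $0<\delta<1$. With high posterior probability, simultaneously for all balls $B$ with $3B\subset\Omega$,*
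$$\int_B|\mathcal Lu-f|^2\le C\big(\epsilon_n(3B)^2+n^{\delta-1}\big),\tag{3}$$
$$\Big|\int(\mathcal Lu-f)\,\zeta\rho_B\Big|\le n^\delta\big(\sqrt{|B|/n}+\epsilon_n(3B)^2\big).\tag{4}$$

From (3), Cauchy–Schwarz would give only $|B|^{1/2}\epsilon_n(3B)$ in (4). The gain in (4) is the cancellation that makes the solution converge faster than the residual.

### 3.2 Minimax lower bound

**Theorem 3.6.** *Let $D_0\Subset\Omega$ be a ball, $\beta>2$, $0\le s\le2$ and $K'>0$. Then*
$$\inf_{\hat u}\sup_{u^*}\ \mathbb P\big(\|\hat u-u^*\|_{H^s(D_0)}\ge c\,n^{-a_s}\big)\ge c .$$
*The infimum is over all estimators. The supremum is over $u^*\in C_c^\infty(D_0)$ with $\|u^*\|_{C^\beta}\le K'$ and $|\mathcal Lu^*|\le K$.*

For small $K'$, these functions belong to the local Hölder and Besov balls above.

## 4. Proof Sketch

We state the five intermediate results here and prove them in Appendix A. Let
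$$\Theta_0=\{\theta:\ \Phi(u_\theta)\le n^2,\ N\le n^2\}.$$
By the definition of $\Phi$ and the maximum principle, on $\Theta_0$ we have
$$|\mathcal Au|+|u|+|e_u|\le C,\qquad|\nabla u|\le n^5.\tag{5}$$
Write $e=e_u$ and $e_i=e(Z_i)$. Then $\mu\propto e^{-H}\Pi_0$, where
$$H(\theta)=\kappa\sum_{i}\big(\tfrac12e_i^2-\xi_ie_i\big)+\Phi(u_\theta).$$

**Extending a network.** Under $\Pi_0$, appending $m$ prescribed neurons costs a factor $n^{-Cm}$, whatever the original network computes. So a short extension cannot improve a posterior draw by much.

**Lemma 4.1.** *For $\theta\in\Theta_0$, let $\Gamma_\theta(x,z)$ be a uniformly tame network of size at most $m$ with $d+1$ inputs, depending measurably on $\theta$. There is a Markov kernel $\mathcal T(\theta,d\theta')$, independent of the data, under which $w=u_{\theta'}-\Gamma_\theta(\cdot,u_\theta)$ satisfies $|\mathcal Aw|+|\nabla w|\le n^{-10}$, and*
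$$\int_{\Theta_0}\int e^{H(\theta)-H(\theta')}\,\mathcal T(\theta,d\theta')\,\mu(d\theta)\le n^{Cm}.\tag{6}$$

**Changing the residual in one ball.** To move $u$ toward a local approximant $v$, one would subtract a multiple of $\chi(u-v)$ for a cutoff $\chi$. The commutator of $\mathcal L$ and $\chi$ then brings in the global error. We remove its smooth part by solving a PDE. We absorb the remainder with nested cutoffs, in the spirit of Nitsche and Schatz.

Fix $0<\delta<1$, and put $h=n^{-\delta/(4d)}$ and $\eta=h^{1/4}$. A ball $B$ of radius $r$ is *admissible* if $r\ge1/n$ and $2B\subset\Omega$. A smooth function is *localized at $B$* if it vanishes outside $2B$ and its derivatives of each order $k\ge0$ are bounded by $C_kn^{C}(hr)^{-k}$. Solutions with localized data are approximated by networks of size $n^\delta$ (Lemma C.2).

**Lemma 4.2.** *Let $B$ be admissible and $P>0$ be fixed. There is a localized $\chi$ with $\mathbf 1_{\frac32B}\le\chi\le2\cdot\mathbf 1_{2B}$ and the following property. For each $w\in C^2(\bar\Omega)$ with $\|w\|_{C^1}\le n^P$, there are $b_w$ and a localized $c_w$, both linear in $w$, such that*
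$$\mathcal L(\chi w)-c_w=\chi(\mathcal Lw+b_w)+O(n^{-10}),$$
$$\|b_w\|_\infty\le C\eta\|\mathcal Lw\|_{L^\infty(2B)},\qquad\int\chi b_w^2\le C\eta^2\int\chi|\mathcal Lw|^2 .$$

**Contraction of the residual.** We treat two cases together:

- the *global case*, where $U=\bar\Omega$ and $\bar\epsilon=\epsilon_n$;
- the *local case*, where $\kappa<1$, $U=B$ is admissible, and $\bar\epsilon^2=\epsilon_n(2B)^2+n^{\delta-1}$.

For a large constant $M$, let
$$\Theta_U=\Theta_0\cap\Big\{\int_Ue^2\,d\nu+\Phi_U/n\le M\bar\epsilon^2\Big\}.$$

**Proposition 4.3.** *In both cases, $\mathbb E\,\mu(\Theta_U^c)\le2e^{-n\bar\epsilon^2}$. In the local case, fix $I\subset\{1,\dots,n\}$ with $|I|\le2n/3$. The bound remains true if the observations with $i\in I$ and $Z_i\in B$ are deleted from the likelihood.*

The difficulty is that a network might use all its parameters to fit the noise in $B$. Stein's identity bounds the gain from doing so by the posterior variance in $B$.

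**Galerkin orthogonality.** Next we append a small multiple of a test network. Only the size of that network is paid for.

**Proposition 4.4.** *In either case, let $|\psi|\le\mathbf 1_U$. Suppose a tame network $\phi$ of size at most $m$ has $|\mathcal A\phi-\psi|\le n^{-10}$ and $|\nabla\phi|\le n$. Then*
$$\mathbb E\,\mu\Big(\Theta_U\cap\Big\{\Big|\int e\psi\,d\nu\Big|>C\|\psi\|_{L^2(\nu)}\sqrt{\tfrac{m\log n}{n}}+C\bar\epsilon^2\log n\Big\}\Big)\le Cn^{-m}.$$

**Duality.** The global case controls the pollution.

**Proposition 4.5.** *For $\zeta\in C_c^\infty(\Omega)$, with high posterior probability,*
$$\|\zeta(u-u^*)\|_{B^{2-d/2}_{2,\infty}}\le C\tau_n,\qquad\tau_n:=\sqrt{\log n/n}+\epsilon_n^2\log n .$$

Interior elliptic regularity combines this bound with Theorem 3.5 to give Theorems 3.1 and 3.2.

## 5. Conclusion and Discussion

A Bayesian PINN with the usual squared residual and a generic sparse prior satisfies analogues of the duality and interior estimates of finite element theory. It therefore estimates the solution at rates set by local smoothness.

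The results have four limitations. First, locality is proved only for $\kappa<1$, because the coercive term in (13) vanishes at $\kappa=1$. Second, we do not know whether the second-order terms are necessary. Third, the bounds on the solution are interior bounds. Finally, our prior differs from that of Zhao and Lu in having random depth, skip connections and the penalty $\Phi$, and we make no claim about the cost of sampling from the posterior.

## Appendix A. Proof of the results in Section 4

We use the maximum principle and the Schauder, $H^k$ and $W^{2,q}$ estimates as in Gilbarg and Trudinger (2001, Chapters 3, 6, 8, 9).

### A.1 Proof of Lemma 4.1

Pad $\Gamma_\theta$ with initial zero neurons so that it has exactly $m$ neurons. Append it to $\theta$, with its input $z$ read from the output neuron of $\theta$.

Let $P_N$ be the prior law of the parameters $\omega$ of the $m$ neurons that follow the first $N$. Let $\mathcal S_\theta$ be the event that $\omega$ has the prescribed activations and zero weights, and that its other weights are within $n^{-C'}$ of the prescribed values. Since $(1-k^{-2})^k\ge1/2$ and $k\le n^C$, condition (2) gives $P_N(\mathcal S_\theta)\ge n^{-Cm}$. Define $\theta'=(\theta,\omega)$ with $\omega\sim P_N(\cdot\mid\mathcal S_\theta)$.

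For any $C^2$ function $\Gamma$, the chain rule gives
$$|\mathcal A[\Gamma(\cdot,u)]|+|\nabla[\Gamma(\cdot,u)]|\le C\|\Gamma\|_{C^2}\big(1+\|\mathcal Au\|_\infty+\|u\|_\infty+\|\nabla u\|_\infty^2\big).$$
Apply this to the difference between the perturbed and the prescribed network. By (5) and Lemma C.1, the bound on $w$ follows for $C'$ large.

The ratio of the prior probabilities of $N$ and $N+m$ neurons is at most $(N+m)^m\le n^{Cm}$. Since $m$ is fixed, $\theta'$ determines $\theta$. Hence the image of $\mathbf 1_{\Theta_0}\Pi_0$ under $\mathcal T$ is at most $n^{Cm}\Pi_0$. Integrating $e^{-H(\theta')}$ and dividing by $\int e^{-H}d\Pi_0$ gives (6). The argument applies to any function $H$. ∎

### A.2 Proof of Lemma 4.2

Fix an integer $J$ with $\eta^J\le n^{-P-13}$. For $0\le l\le J+1$, let $B_l=\big(\frac32+\frac{l}{2J+4}\big)B$. For $l\le J$, choose a cutoff $0\le\chi_l\le1$ that equals 1 on $B_l$, is supported in the ball halfway between $B_l$ and $B_{l+1}$, and has $|\nabla^k\chi_l|\le C_kr^{-k}$. Set
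$$\chi=\sum_{l=0}^J\eta^l\chi_l,\qquad c_l(w)=\mathcal L(\chi_lw)-\chi_l\mathcal Lw=-2A\nabla\chi_l\cdot\nabla w-\operatorname{div}(A\nabla\chi_l)\,w .$$
Then $|c_l(w)|\le Cn^{P+2}$, so $\eta^Jc_J(w)=O(n^{-10})$.

Take a smooth kernel supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,J-1$. Let $\Psi$ be its $L^1$-preserving rescaling to radius $hr$. The function
$$c_w=\sum_{l<J}\eta^l\,\Psi*c_l(w)$$
is localized at $B$.

Fix $l<J$. On $B_{l+1}$ write $w=w_0+w_1$, where $w_0=0$ on $\partial B_{l+1}$ and $\mathcal Lw_1=0$. The following elliptic estimates are uniform in $B$, by rescaling to the unit ball.

The maximum principle gives $|w_1|\le n^P$. Interior estimates then give $|\nabla^Jc_l(w_1)|\le Cn^Pr^{-2-J}$. Hence
$$|c_l(w_1)-\Psi*c_l(w_1)|\le Ch^Jn^{P+2}=O(n^{-10}).$$
For $w_0$, the $H^2$ estimate, the $W^{2,2d}$ estimate and the embedding $W^{2,2d}\subset C^{1,1/2}$ give
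$$\|\nabla c_l(w_0)\|_2\le Cr^{-1}\|\mathcal Lw\|_{L^2(B_{l+1})},\qquad[c_l(w_0)]_{C^{1/2}}\le Cr^{-1/2}\|\mathcal Lw\|_{L^\infty(B_{l+1})}.$$
Thus $b_l=c_l(w_0)-\Psi*c_l(w_0)$ is supported in $B_{l+1}$ and satisfies
$$\|b_l\|_q\le C\eta^2\|\mathcal Lw\|_{L^q(B_{l+1})},\qquad q\in\{2,\infty\}.$$

Put $b_w=\chi^{-1}\sum_{l<J}\eta^lb_l$, and $b_w=0$ where $\chi=0$. The claimed identity holds. Since $\chi\ge\eta^{l+1}$ on $B_{l+1}$, we obtain the uniform bound on $b_w$, and also
$$\int\chi b_w^2\le C\sum_{l<J}\eta^{l-1}\eta^4\int_{B_{l+1}}|\mathcal Lw|^2\le C\eta^2\int\chi|\mathcal Lw|^2 .\qquad∎$$

### A.3 Proof of Proposition 4.3

**Preliminary bounds.** Write $\mathcal Z(\mathcal S)=\int_{\mathcal S}e^{-H}d\Pi_0$, and let $\mathcal Z$ be the total mass. Integrating out the noise gives $\mathbb Ee^{-H}\le e^{-\Phi}$ for every $\theta$. For $\theta\in\Theta_0$ it also gives
$$\mathbb Ee^{H}\le e^{\Phi+Cn\mathcal E},\qquad\mathbb Ee^{-aH}\le e^{-a\Phi-cn\mathcal E}\quad(0<a\kappa<1).\tag{7}$$

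Choose $v$ attaining $\epsilon_n^2$ within a factor 2. As in A.1, there is a set $\mathcal S$ of networks within $n^{-10}$ of $v$ in $C^2(\bar\Omega)$, with the same number of neurons, such that $\Pi_0(\mathcal S)\ge n^{-CS(v)}$. On $\mathcal S$ we have $\Phi\le3$ and $\mathcal E\le C\epsilon_n^2$, and $\mathcal S\subset\Theta_0$. Jensen's inequality gives $1/\mathcal Z(\mathcal S)\le\Pi_0(\mathcal S)^{-2}\int_{\mathcal S}e^Hd\Pi_0$. Therefore
$$\mathbb E[1/\mathcal Z]\le\mathbb E[1/\mathcal Z(\Theta_0)]\le e^{Cn\epsilon_n^2}\le e^{Cn}.\tag{8}$$
Also $\mathbb E\mathcal Z(\Theta_0^c)\le2e^{-n^2}$. Using $\log(1+x)\le\sqrt x$ and Cauchy–Schwarz, we get
$$\mathbb E\,\mu(\Theta_0^c)\le\mathbb E\log\frac1{\mu(\Theta_0)}\le e^{-n^2/3}.\tag{9}$$
The proofs of (8) and (9) are unchanged when observations are deleted.

**The global case.** Let $\mathcal S=\Theta_0\setminus\Theta_{\bar\Omega}$. If $\kappa<1$, then (7) gives
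$$\mathbb E\mathcal Z(\mathcal S)^a\le Ce^{-cMn\epsilon_n^2}$$
with $a=1$. If $\kappa=1$, the same bound holds with $a=1/2$. This follows from subadditivity of the square root and
$$\sum_\theta\Pi_0(\{\theta\})^{1/2}\le\sum_N\frac{C^N}{\sqrt{(N-1)!}}<\infty,$$
where neuron $k$ contributes a factor at most $\sqrt2(1+C/k)^k\le C$. In both cases, by (8),
$$\mathbb E\,\mu(\mathcal S)\le\mathbb E\,\mu(\mathcal S)^{a/2}\le\big(\mathbb E\mathcal Z(\mathcal S)^a\ \mathbb E\mathcal Z^{-a}\big)^{1/2}\le e^{-n\epsilon_n^2}$$
for large $M$. Together with (9), this proves the claim.

**The local case.** Sums over $i$ below run over the retained observations.

*Step 1: the extension.* Choose $v$ attaining $\epsilon_n(2B)^2$ within a factor 2. For $\theta\in\Theta_0$, put $w=u_\theta-v$. By (5) and Lemma C.1, $\|w\|_{C^1}+\|\mathcal Lw\|_\infty\le n^P$ for a fixed $P$. On $2B$ we have $\mathcal Lw=e-e_v=O(1)$.

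Take $\chi,b_w,c_w$ from Lemma 4.2, and solve $\mathcal L\phi_w=c_w$ with zero boundary values. The function $\chi w-\phi_w$ vanishes on $\partial\Omega$ and has bounded image under $\mathcal L$. Its gradient is therefore bounded.

Let $\tilde\chi$ and $\tilde\phi_w$ be the networks of Lemma C.2, with accuracy $n^{-P-11}$. Put $t=(1-\kappa)/8$, and apply Lemma 4.1 to
$$\Gamma_\theta(x,z)=z-t\tilde\chi(x)\big(z-v(x)\big)+t\tilde\phi_w(x).$$
Its size $m$ satisfies $m\log n\le Cn\bar\epsilon^2$. Write $u'=u_{\theta'}$ and $q=e_v-b_w$. Then $|\nabla(u'-u)|\le C$, and on $\bar\Omega$,
$$\Delta:=e-e_{u'}=t\chi(e-q)+O(n^{-9}),\qquad\int\chi q^2d\nu\le C\bar\epsilon^2+C\eta^2\int\chi e^2d\nu.\tag{10}$$

Moreover,
$$\mathcal Au'=(1-t\chi)\mathcal Au+t\chi(\mathcal Lv-b_w)+O(n^{-9}),$$
with $|\mathcal Lv-b_w|\le K+2$ on $2B$. The map $x\mapsto n^{|x|-K-2}$ is convex, and $\chi\ge1$ on every cube meeting $B$. Hence
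$$\Phi(u')\le\Phi(u)-t\Phi_B(u)+3 .$$
It follows that
$$H(\theta)-H(\theta')\ge\kappa\sum_i\big(e_i\Delta_i-\tfrac12\Delta_i^2-\xi_i\Delta_i\big)+t\Phi_B(u)-3.\tag{11}$$

*Step 2: tilting.* Let $Y=\int\chi e^2d\nu+\Phi_B/n$. For $0\le\lambda\le1$, define the probability measure $\mu_\lambda\propto\mathbf 1_{\Theta_0}e^{\lambda nY}\mu$. Write $\langle\cdot\rangle_\lambda$ for expectation under $\mu_\lambda(d\theta)\mathcal T(\theta,d\theta')$. For a constant $0<\gamma\le(1-\kappa)/8$ chosen below, set
$$F=\langle e^{\lambda nY}\rangle_0^{\gamma},\qquad\text{so that }1\le F\le e^{n^2/4}.$$
By (6) and Jensen's inequality,
$$\langle H(\theta)-H(\theta')\rangle_\lambda\le\mathrm{KL}(\mu_\lambda\|\mu)+Cn\bar\epsilon^2\le\lambda n\langle Y\rangle_\lambda+\log\frac1{\mu(\Theta_0)}+Cn\bar\epsilon^2 .$$
Multiply by $F$ and use (9):
$$\mathbb E\big[F\langle H(\theta)-H(\theta')\rangle_\lambda\big]\le\lambda n\,\mathbb E\big[F\langle Y\rangle_\lambda\big]+Cn\bar\epsilon^2\,\mathbb EF.\tag{12}$$

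*Step 3: the noise.* Neither $Y$ nor $\mathcal T$ depends on the observations. Therefore
$$\partial_{\xi_i}\langle\Delta_i\rangle_\lambda=\kappa\big(\langle e_i\Delta_i\rangle_\lambda-\langle e_i\rangle_\lambda\langle\Delta_i\rangle_\lambda\big),\qquad\partial_{\xi_i}F=\gamma\kappa F\big(\langle e_i\rangle_\lambda-\langle e_i\rangle_0\big).$$
These quantities are bounded for fixed $n$, so Gaussian integration by parts applies. It shows that $\mathbb E[F\langle e_i\Delta_i-\frac12\Delta_i^2-\xi_i\Delta_i\rangle_\lambda]=\mathbb E[FR_i]$, where
$$R_i=(1-\kappa)\langle e_i\Delta_i\rangle_\lambda-\tfrac12\langle\Delta_i^2\rangle_\lambda+\kappa\langle\Delta_i\rangle_\lambda\big((1-\gamma)\langle e_i\rangle_\lambda+\gamma\langle e_i\rangle_0\big).$$
Write $\mathsf x=\langle e_i^2\rangle_\lambda^{1/2}$, $\mathsf x_0=\langle e_i^2\rangle_0^{1/2}$ and $\mathsf y=\langle q(Z_i)^2\rangle_\lambda^{1/2}$. Insert (10), use $\chi\le2$, and drop the nonnegative multiple of $\langle e_i\rangle_\lambda^2$. With Young's inequality in the second line,
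$$\begin{aligned}R_i&\ge t\chi(Z_i)\big\{(1-\kappa)\mathsf x^2-\mathsf x\mathsf y-2t(\mathsf x^2+\mathsf y^2)-\gamma(\mathsf x+\mathsf y)\mathsf x_0\big\}-Cn^{-9}\\&\ge t\chi(Z_i)\big\{\tfrac{1-\kappa}4\mathsf x^2-\gamma\mathsf x_0^2-C\mathsf y^2\big\}-Cn^{-9}.\end{aligned}\tag{13}$$

*Step 4: the design.* Let $\psi(\theta,x)\ge0$, $i\le n$ and $\lambda'\in\{0,\lambda\}$. We claim that
$$\mathbb E\big[F\langle\psi(\theta,Z_i)\rangle_{\lambda'}\big]\quad\text{and}\quad\mathbb E\Big[F\Big\langle\int_\Omega\psi(\theta,x)\,d\nu(x)\Big\rangle_{\lambda'}\Big]$$
agree within a factor $C_1\ge1$ that does not depend on $\gamma$ or $\lambda$.

On $\Theta_0$, the $i$-th likelihood factor lies between $W^{-1}$ and $W=e^{C(1+|\xi_i|)}$. Removing it changes $F\langle\cdot\rangle_{\lambda'}$ by a factor between $W^{-4}$ and $W^4$. After removal, $F$ and the measure are independent of $(Z_i,\xi_i)$. Since $Z_i$ and $\xi_i$ are independent, both expectations lie between $\mathbb EW^{-4}$ and $\mathbb EW^4$ times the same number. This proves the claim.

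At least $n/3$ interior indices are never deleted. Keep the positive term of (13) for these indices only, and bound the negative terms over all interior indices. Set
$$c_1=\frac{1-\kappa}{12C_1},\qquad\gamma=\frac{c_1}{4C_1},\qquad\lambda_0=\frac{\kappa tc_1}4 .$$
Use (10), (11) and $\langle Y\rangle_0\le\langle Y\rangle_\lambda$. Since $\eta\to0$, we obtain
$$\mathbb E\big[F\langle H(\theta)-H(\theta')\rangle_\lambda\big]\ge2\lambda_0n\,\mathbb E\big[F\langle Y\rangle_\lambda\big]-Cn\bar\epsilon^2\,\mathbb EF.\tag{14}$$

*Step 5: integration in $\lambda$.* For $\lambda\le\lambda_0$, (12) and (14) give
$$\frac{d}{d\lambda}\log\mathbb EF=\gamma n\,\frac{\mathbb E[F\langle Y\rangle_\lambda]}{\mathbb EF}\le Cn\bar\epsilon^2 .$$
Since $F=1$ at $\lambda=0$, Jensen's inequality yields
$$\mathbb E\langle e^{\gamma\lambda_0nY}\rangle_0\le\mathbb E\langle e^{\lambda_0nY}\rangle_0^\gamma\le e^{Cn\bar\epsilon^2}.$$
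Markov's inequality and (9) complete the proof for large $M$. ∎

### A.4 Proof of Proposition 4.4

Put $\varsigma=\|\psi\|_{L^2(\nu)}$, $\Lambda=m\log n$ and $t=\sqrt{\Lambda/n}/\varsigma$. On $\Theta_U$, Cauchy–Schwarz gives $|\int e\psi\,d\nu|\le\sqrt M\bar\epsilon\varsigma$. This already proves the claim unless
$$\Lambda\le n\bar\epsilon^2\quad\text{and}\quad\varsigma\ge\bar\epsilon\log n .$$
We assume both. Then $t\log n\le1$, $\Lambda\le n\varsigma^2$ and $\bar\epsilon^2\le\nu(U)$. Write $\psi_i=\psi(Z_i)$.

*Step 1: orthogonality at the data points.* By Bernstein's inequality and Gaussian tail bounds, outside an event of probability $Ce^{-\Lambda}$,
$$\sum\psi_i^2\le Cn\varsigma^2,\qquad\Big|\sum\xi_i\psi_i\Big|\le C\varsigma\sqrt{n\Lambda},\qquad\sum|\xi_i|\le n^2 .$$
Apply Lemma 4.1 with $\Gamma(x,z)=z-t\phi(x)$. The residual becomes $e-t\psi+O(n^{-9})$. Since $n^t-1\le2t\log n$, the penalty increases by at most $2t\Phi_U\log n+2$. Thus, on $\Theta_U$,
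$$H(\theta)-H(\theta')\ge\kappa t\sum e_i\psi_i-C\Lambda-Ctn\bar\epsilon^2\log n .$$
By (6) and Markov's inequality, the left side is at most $C\Lambda$ outside a set of mass $e^{-\Lambda}$. Repeat the argument with $-\psi$. Outside a set of expected posterior mass $Ce^{-\Lambda}$ in $\Theta_U$, we obtain
$$\Big|\frac1n\sum e_i\psi_i\Big|\le C\varsigma\sqrt{\Lambda/n}+C\bar\epsilon^2\log n .$$

It remains to show that, outside a set of expected posterior mass $Ce^{-n\bar\epsilon^2}$ in $\Theta_U$,
$$\Big|\sum e_i\psi_i-n\int e\psi\,d\nu\Big|\le Cn\bar\epsilon^2.\tag{15}$$

*Step 2: proof of (15), global case.* Let $\mathcal S$ be the random subset of $\Theta_U$ where the left side of (15) exceeds $Tn\bar\epsilon^2$, with $T\ge1$. For fixed $\theta$, Bernstein's inequality gives $\mathbb P(\theta\in\mathcal S)\le2e^{-cTn\bar\epsilon^2}$. This event depends only on the design, and the mean of $e^{-H}$ over the noise is at most 1. Hence $\mathbb E\mathcal Z(\mathcal S)\le2e^{-cTn\bar\epsilon^2}$. By (8), for large $T$,
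$$\mathbb E\,\mu(\mathcal S)\le\big(\mathbb E\mathcal Z(\mathcal S)\,\mathbb E[1/\mathcal Z]\big)^{1/2}\le e^{-n\bar\epsilon^2}.$$

*Step 3: proof of (15), local case.* Split $\{1,\dots,n\}$ into two halves. It suffices to prove (15) for each half $I$, with $|I|$ in place of $n$ on the left.

Let $I_B=\{i\in I:Z_i\in B\}$ and $k=|I_B|$. Let $\mu^I$ be the posterior with these observations deleted. Then $\mu=e^{-H_I}\mu^I/\mathcal Z_I$, where
$$H_I=\kappa\sum_{i\in I_B}\big(\tfrac12e_i^2-\xi_ie_i\big),\qquad\mathcal Z_I=\int e^{-H_I}d\mu^I .$$
Condition on $I_B$ and the retained observations. The deleted points are then independent and uniform on $B$, with independent standard Gaussian noise.

By Proposition 4.3 and Bernstein's inequality, outside a conditioning event of probability $Ce^{-n\bar\epsilon^2}$,
$$\mu^I(\Theta_B)\ge\tfrac12,\qquad\big|k-|I|\nu(B)\big|\le Cn\bar\epsilon\,\nu(B)^{1/2}.$$
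In particular, $k\le Cn\nu(B)$. Jensen's inequality over $\Theta_B$, as in (8), bounds the conditional mean of $1/\mathcal Z_I$ by $e^{Cn\bar\epsilon^2}$.

Step 2 therefore applies conditionally, with $\mu^I$ as the prior and $H_I$ in place of $H$. Outside a set of expected posterior mass $e^{-n\bar\epsilon^2}$ in $\Theta_B$, it gives
$$\Big|\sum_{i\in I_B}e_i\psi_i-\frac{k}{\nu(B)}\int e\psi\,d\nu\Big|\le Cn\bar\epsilon^2 .$$
Finally, $|\int e\psi\,d\nu|\le C\bar\epsilon\,\nu(B)^{1/2}$ on $\Theta_B$. So replacing $k/\nu(B)$ by $|I|$ costs at most $Cn\bar\epsilon^2$. ∎

### A.5 Proof of Proposition 4.5

Use the B-splines $M_{jk}$ of Lemma C.3. For a unit vector $c\in\mathbb R^{m_j}$, the function $\phi_c=4^{-j}\sum_kc_kM_{jk}$ is a network of size at most $Cm_j$. By the bounded overlap of the supports,
$$\|\phi_c\|_{C^2}\le C,\qquad\|\mathcal A\phi_c\|_{L^2(\nu)}\le C2^{-jd/2}.$$
For levels with $2^{jd}\le n$, apply the global case of Proposition 4.4 to $\psi=\mathcal A\phi_c/C$, with $c$ in a $\frac12$-net of the sphere. The net has at most $5^{m_j}$ points, so the failure probabilities sum to $O(1/n)$. For higher levels, use Cauchy–Schwarz.

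With high posterior probability, we then have $|\int e\,\mathcal A\phi_c\,d\nu|\le C\tau_n$ for all $j$ and $c$. Apply Lemma C.3 with $(\beta,p,q)=(2+d/2,2,1)$, in which case the series converges in $C^2$. This gives
$$\Big|\int e\,\mathcal A\phi\,d\nu\Big|\le C\tau_n\|\phi\|_{B^{2+d/2}_{2,1}(\Omega)}\quad\text{for all }\phi.\tag{16}$$

Given $\varphi\in C_c^\infty(\mathbb R^d)$, solve successively
$$\mathcal Lz=\zeta\varphi,\quad z|_{\partial\Omega}=0;\qquad\mathcal L\phi=|\Omega|z,\quad\phi|_{\partial\Omega}=-|\partial\Omega|\,\partial_Az .$$
By (1) and Green's formula,
$$\int\zeta(u-u^*)\varphi=\int e\,\mathcal A\phi\,d\nu .$$

Elliptic regularity gives $\|z\|_{H^{k+2}(\Omega)}\le C\|\varphi\|_{H^k}$ for integers $k\ge0$, and by duality for $k=-2$. Near $\partial\Omega$, $z$ solves the homogeneous equation with zero boundary values. So every $C^l(\partial\Omega)$ norm of $\partial_Az$ is at most $C_l\|z\|_{L^2}$. Hence $\|\phi\|_{H^{k+4}(\Omega)}\le C\|\varphi\|_{H^k}$ for the same $k$. Real interpolation gives
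$$\|\phi\|_{B^{2+d/2}_{2,1}(\Omega)}\le C\|\varphi\|_{B^{d/2-2}_{2,1}} .$$
The claim follows from (16), because $B^{2-d/2}_{2,\infty}$ is the dual of $B^{d/2-2}_{2,1}$. ∎

## Appendix B. Proof of the main results

### B.1 Proof of Theorem 3.5

Consider the admissible balls whose centers and radii lie on the grid of spacing $n^{-3}$. There are at most $n^C$ of them. Apply Proposition 4.3 to each. Apply also Proposition 4.4, with $\psi=\zeta\rho_B/C$ and $m=\lceil n^\delta\rceil$. The required network is given by Lemma C.2, for the problem $\mathcal L\phi=\psi$ with zero boundary values.

A union bound gives (3) and (4) for all these balls, with $2B$ in place of $3B$. In (4) the factor is at first $n^{2\delta}$, where we use $\epsilon_n(2B)^2\ge1/n$. Running the argument with $\delta/3$ gives the stated factor with room for constants.

Now let $B$ be any ball with $3B\subset\Omega$ and radius at least $1/n$. It is contained in a grid ball $B'$ whose center and radius differ from those of $B$ by $O(n^{-3})$. Then $2B'\subset3B$ and $|\rho_B-\rho_{B'}|\le Cn^{-2}$, so both bounds pass to $B$. For smaller balls, both left sides are $O(1/n)$ by (5). ∎

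### B.2 Proof of Proposition 3.3

Put $\alpha=\beta-2$. In (a) and (b), the approximants converge to $u^*$ in $C^2$ on the relevant set. They therefore meet the constraints in the definition of the oracle rate.

(a) We use the standard adaptive spline construction (see Suzuki, 2019). Expand by Lemma C.3 a function that agrees with $u^*$ near $U$, or an extension of $u^*$ if $U=\bar\Omega$. Choose $b>0$ with $b/p<\alpha-d/p$.

Keep all terms with $j\le J$. At each level $j>J$, keep the $\lfloor2^{Jd-b(j-J)}\rfloor$ largest coefficients. This retains $O(2^{Jd})$ terms, all at levels $O(J)$. Each discarded coefficient is at most $C2^{-j(\beta-d/p)}2^{-(Jd-b(j-J))/p}$. The $C^2$ error is therefore at most
$$C\sum_{j>J}2^{-j(\alpha-d/p)}\,2^{-(Jd-b(j-J))/p}\le C2^{-J\alpha}.$$
Take $2^J\asymp(n/\log n)^{1/(2\alpha+d)}$.

(b) Use the construction (19) below on $B$, with mesh $\varrho=(\log n/n)^{1/(2\alpha+d)}$ and Taylor polynomials of degree $\lceil\beta\rceil-1$. It has $O(1+|B|\varrho^{-d})$ terms and $C^2(B)$ error $O(\varrho^\alpha)$.

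(c) Approximate $u_1$ as in (a). Put $r=n^{-1/(2\beta_b+d-1)}\ge1/n$. Use a partition of unity on $\partial\Omega$ at scale $r$, with Taylor polynomials in charts. This approximates $u_2|_{\partial\Omega}$ uniformly within $Cr^{\beta_b}$ by a sum of $O(r^{1-d})$ localized functions, each with $k$-th derivatives $O(r^{-k})$.

Apply Lemma C.2 to their $\mathcal L$-harmonic extensions, and let $v_2$ be the sum of the resulting networks. Then
$$S(v_2)\log n\le Cr^{1-d}n^\delta,\qquad|\mathcal A(v_2-u_2)|\le Cr^{\beta_b}.$$
By (18) with $P=0$, we also have $|\nabla v_2|\le Cr^{-d}/h=o(n^3)$. Hence
$$\epsilon_n\le C(\log n/n)^{\frac{\beta_0-2}{d+2(\beta_0-2)}}+Cn^{\delta-\frac{\beta_b}{2\beta_b+d-1}} .$$
For small $\delta$, both terms are $O(n^{-1/4-c})$. ∎

### B.3 Proof of Theorem 3.1

We may assume $\delta<1-2a_2$. Choose $\zeta_0,\zeta\in C_c^\infty(D)$ with $\zeta_0=1$ on $D_0$ and $\zeta=1$ near $\operatorname{supp}\zeta_0$. Put $G=\zeta(\mathcal Lu-f)$. By Lemma C.4 and Proposition 4.5,
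$$\|\zeta_0(u-u^*)\|_{X^s}\le C\|G\|_{X^{s-2}}+C\tau_n,\qquad X^s\in\{H^s,\ B^s_{\infty,\infty}\}.\tag{17}$$
A finite covering, (3) and Proposition 3.3 give $\|G\|_2\le C(\log n/n)^{a_2}$.

Take $\rho\ge0$ even with integral 1, and set $\rho_r=r^{-d}\rho(\cdot/r)$. Fix a small $r_0>0$. For $n^{-1/d}\le r\le r_0$, inequality (4) and Proposition 3.3(b) give
$$\|G*\rho_r\|_\infty\le n^{2\delta}\big((nr^d)^{-1/2}+n^{-2a_2}\big).$$

The Fourier transform of $\rho_r$ is at least $\cos1>1/2$ at frequencies of modulus at most $1/r$. Put $r_*=n^{-1/(d+2(\beta-2))}$. Splitting the frequencies dyadically gives
$$\|G\|_{H^{s-2}}\le C\sum_{r=2^{-j}r_0\ge r_*}r^{2-s}\|G*\rho_r\|_2+Cr_*^{2-s}\|G\|_2\le n^{3\delta}\big(n^{-a_s}+n^{-2a_2}\big).$$
Here we used the bounded support of $G*\rho_r$ and the identity $n^{-1/2}r_*^{2-s-d/2}=r_*^{\beta-s}$. With (17), this proves the first bound, since $\delta$ is arbitrary.

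Each Littlewood–Paley block of $G$ is the convolution of $G*\rho_r$, at a comparable scale $r$, with a kernel of bounded $L^1$ norm. Hence
$$\|G\|_{B^{\delta-2}_{\infty,\infty}}\le C\sup_{r\le r_0}r^{2-\delta}\|G*\rho_r\|_\infty .$$
For $r<n^{-1/d}$, use $|G|\le C$. When $d\le4$, the supremum is then at most $Cn^{3\delta}(n^{-1/2}+n^{-2a_2})$. The second bound follows from (17) and $B^\delta_{\infty,\infty}\subset L^\infty$. ∎

### B.4 Proof of Theorem 3.2

The assumption on $\epsilon_n$ gives $\tau_n\le2(\log n/n)^{1/2}$. With $G$ as above, Proposition 3.3(a) gives $\|G\|_2\le C(\log n/n)^{a_2}$. This uses (3) with $\delta<1-2a_2$ if $\kappa<1$, and the global case of Proposition 4.3 if $\kappa=1$.

Let $w=\zeta_0(u-u^*)$ and $s_0=2-d/2$. By (17) and Proposition 4.5,
$$\|w\|_{H^2}\le C(\log n/n)^{a_2},\qquad\|w\|_{B^{s_0}_{2,\infty}}\le C(\log n/n)^{1/2}.$$
Splitting at frequency $2^J$ gives
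$$\|w\|_{H^s}^2\le C\,\frac{\log n}n\sum_{j\le J}4^{j(s-s_0)}+C\,4^{-J(2-s)}\Big(\frac{\log n}n\Big)^{2a_2}.$$
Take $2^J\asymp(n/\log n)^{1/(d+2(\beta-2))}$. The cases $s<s_0$, $s=s_0$ and $s>s_0$ give the stated bounds. ∎

### B.5 Proof of Corollary 3.4

In each norm considered, $\|u-u^*\|\le C(1+\|\mathcal Au\|_\infty)$. This is at most $C$ on $\Theta_0$ and at most $C(1+\Phi)$ everywhere.

The part of $\Theta_0$ where the bound fails thus contributes $O_P(1/n)$ to $\int\|u-u^*\|\,d\mu$. The argument for (9), with the extra weight $1+\Phi$, shows that $\Theta_0^c$ also contributes $O_P(1/n)$. All the bounds are at least $n^{-1/2}$, so convexity of the norm finishes the proof. ∎

### B.6 Proof of Theorem 3.6

We use a bump construction, as Zhao and Lu do for the PINN-loss. Let $\varrho=n^{-1/(d+2(\beta-2))}$. Place $m\asymp\varrho^{-d}$ disjoint copies $\psi_j=\psi((\cdot-x_j)/\varrho)$ of a fixed smooth bump in $\frac12D_0$. For small $c'$, the functions
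$$u_\omega=c'\varrho^\beta\sum_j\omega_j\psi_j,\qquad\omega\in\{0,1\}^m,$$
belong to the class.

The Varshamov–Gilbert lemma gives $2^{m/8}$ of them whose differences $w$ satisfy $\|w\|_2\ge c\varrho^\beta$. Disjointness gives $\|w\|_{H^k}\asymp\varrho^{-k}\|w\|_2$ for $k=2,3$. By interpolation,
$$\|w\|_{H^s}\ge c\,\|w\|_{H^2}^{3-s}\,\|w\|_{H^3}^{s-2}\ge c\varrho^{\beta-s}.$$
The same holds in $H^s(D_0)$, because $w$ is supported in $\frac12D_0$.

The boundary observations have the same law for all $\omega$. The Kullback–Leibler divergences are therefore at most $Cc'^2n\varrho^{2\beta-4}\le Cc'^2m$. For small $c'$, Fano's inequality (Tsybakov, 2009, Chapter 2) gives the lower bound $\varrho^{\beta-s}$. Testing $0$ against $n^{-1/2}$ times a fixed bump gives the lower bound $n^{-1/2}$. ∎

## Appendix C. Auxiliary tools

**Lemma C.1.** *The sum or product of two networks is a network whose size exceeds the sum of their sizes by $O(1)$, and whose depth exceeds their maximal depth by $O(1)$. On a bounded set, a tame network has $C^2$ norm at most $n^C$. Changing its nonzero weights by at most $\varepsilon\le1$ changes it by at most $n^C\varepsilon$ in $C^2$.*

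*Proof.* For products, use $t^3=\sigma_3(t)-\sigma_3(-t)$ and
$$24xy=\sum_{a,b\in\{\pm1\}}ab\,(x+ay+b)^3 .$$
The bounds follow by induction on the depth, because $\sigma_3''$ is Lipschitz. ∎

**Lemma C.2.** *Let $B=B(x_0,r)$ with $x_0\in\bar\Omega$ and $1/n\le r\le\operatorname{diam}\Omega$. Suppose that $\phi$ is localized at $B$, or that $\mathcal L\phi$ and $\phi|_{\partial\Omega}$ are. For every fixed $P'$, there is a tame network $\tilde\phi$ of size at most $n^\delta/\log n$, depending measurably on $\phi$, with $\|\phi-\tilde\phi\|_{C^2(\bar\Omega)}\le n^{-P'}$.*

*Proof.* Let $P$ be the exponent of $n$ in the localization bounds. We first show that, for all $k$,
$$|\nabla^k\phi(x)|\le C_kn^P\big(h(r+|x-x_0|)\big)^{-k}.\tag{18}$$
This is immediate if $\phi$ is localized. Otherwise, the maximum principle gives $|\phi|\le Cn^P$. Apply the rescaled interior or boundary Schauder estimate on the ball of radius $h(r+|x-x_0|)$ around $x$. Either this ball misses $2B$, so that the data vanish on it, or its radius is at most $4hr$. Both cases give (18).

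A dyadic partition of unity around $x_0$ splits $\phi$ into $O(\log n)$ pieces $\phi_i$. Each is supported in $B(x_0,2^{i+1}r)$ and satisfies $|\nabla^k\phi_i|\le C_kn^P(h2^ir)^{-k}$.

Let $\{N_j\}$ be the partition of unity by tensor cubic B-splines of mesh $\varrho=h^22^ir$. Let $T_j$ be the Taylor polynomial of $\phi_i$ of degree $k-1$ at a fixed point of $\bar\Omega\cap\operatorname{supp}N_j$. Approximate $\phi_i$ by
$$\sum_jN_jT_j.\tag{19}$$
Nearby points of $\bar\Omega$ are joined within $\bar\Omega$ by paths of comparable length. Taylor's formula therefore bounds the $C^2$ error by
$$C\varrho^{k-2}\|\nabla^k\phi_i\|_\infty\le Cn^{P+2}h^{k-4}.$$
This is below $n^{-P'-1}$ for a large fixed $k$.

Only $O(h^{-2d})=O(n^{\delta/2})$ of the $T_j$ can be nonzero. By Lemma C.1, each $N_jT_j$ is a network of bounded size and depth with polynomially bounded weights. The weights that depend on $\phi$ are Taylor coefficients, which gives measurability. ∎

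**Lemma C.3** (DeVore and Popov, 1988). *Fix a cube containing $\bar\Omega$, and let $0<p,q\le\infty$ and $\beta>d/p$. Let $M_{jk}$, $1\le k\le m_j\asymp2^{jd}$, be the tensor B-splines on its $j$-th dyadic grid, of a fixed degree larger than $\beta+1$, normalized to sum to one. Every $w\in B^\beta_{p,q}$ on the cube has an expansion $w=\sum_{j\ge0}\sum_kc_{jk}M_{jk}$ with*
$$\Big\|\big(2^{j(\beta-d/p)}\|c_{j\cdot}\|_{\ell^p}\big)_j\Big\|_{\ell^q}\le C\|w\|_{B^\beta_{p,q}} .$$

We take the degree to be a multiple of 3. Since $\max\{t,0\}^{3a}=\sigma_3(t)^a$, each $M_{jk}$ is then a network of bounded size and depth, with weights $O(2^j)$.

**Lemma C.4** (interior regularity). *Let $\zeta_0,\zeta\in C_c^\infty(\Omega)$, with $\zeta=1$ near $\operatorname{supp}\zeta_0$. For $s\in\mathbb R$, $X^s\in\{H^s,B^s_{\infty,\infty}\}$ and every distribution $w$ on $\Omega$,*
$$\|\zeta_0w\|_{X^s}\le C\big(\|\zeta\mathcal Lw\|_{X^{s-2}}+\|\zeta w\|_{H^{-d}}\big).$$

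This is the standard consequence of the existence of a parametrix of order $-2$ and its mapping properties (Taylor, 2011, Chapters 7 and 13). We use it together with the embedding $B^{2-d/2}_{2,\infty}\subset H^{-d}$.
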